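# The Complexity of Minimal Equilibrium Prices in Energy Markets Modeled as EPECs

Claude

*Autonomous unpublished manuscript*

**Abstract**

When bids are fixed, regularizing the dual of the system operator's problem selects the least clearing price, at the expense of a small energy reserve. We ask whether this device, or any other, can efficiently select the least price among the *equilibria* of the bidding game. We use the simplest model of Luna, Sagastizábal, Filiberti, Gabriel and Solodov: one node, one period, linear costs, individual price caps, and one price–quantity bid per generator. Equilibria are pure and are understood in the optimistic bilevel sense.

We prove that deciding whether an equilibrium exists is NP-complete. Even when one exists, approximating the least equilibrium price within any constant factor is NP-hard. Both problems become polynomial if the costs are pairwise distinct. For demand $d$ and reserve $\beta$, we give an algorithm whose running time is $d/\beta$ times a polynomial. Whenever the original market has an equilibrium, it returns an equilibrium of the original or of the regularized market, priced at most a prescribed tolerance above the least original equilibrium price. Under the Strong Exponential Time Hypothesis, the exponent of $d/\beta$ cannot be lowered.

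## 1 Introduction

In an energy market, generators submit bids and an independent system operator (ISO) turns them into a dispatch and a price. Since each generator anticipates the ISO's decision, the resulting game is an equilibrium problem with equilibrium constraints (EPEC). Such problems often have many solutions. A regulator who wants to know how much of a high price is unavoidable needs the cheapest one.

Luna, Sagastizábal, Filiberti, Gabriel and Solodov [15] proposed a selection device for this setting. They penalize the generators' rents in the dual of the ISO problem, which is equivalent to giving the ISO a reserve. For fixed bids, the price converges to the least clearing price as the reserve vanishes [15, Theorem 5]. They then apply the regularization to the whole EPEC, with the aim of computing equilibria with minimal prices. They also report numerical difficulties when several agents are tied at the margin [15, Remark 2]. The natural improvement of their work would be an efficient scheme guaranteed to find an equilibrium, preferably one of least price. We determine how far one can go in this direction.

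Much is known about the equilibria of related models. Continua of EPEC solutions are studied in [7], and failures of existence in networks in [11]. When generators bid prices only, uniform-price auctions have pure equilibria in which one agent sets the price; see [8] and, for any number of agents, [4]. The idea that aggressive inframarginal bids can sustain a noncompetitive price goes back to [16] and [2]. Its mitigation through an adjustable traded quantity is examined in [14].

On the computational side, selecting a best equilibrium of a bimatrix game is hard [10], [6]. Existence of pure equilibria is NP-hard for pricing games with many buyer types [3] and for auctions with many items [9]. The closest result for EPECs is [5], where existence is shown to be $\Sigma_2^p$-hard by a reduction from a variant of Subset Sum. That reduction uses leaders with many variables, whose lower-level problems are designed to encode binary choices. In the model of [15], each agent has two variables, the lower level is solved by sorting, and best responses are easy to compute. We know of no earlier hardness result for it.

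Our starting point is an explicit description of all equilibrium prices (Theorem 2). It reveals a discrete choice hidden in the continuous model. An agent can sell its energy, or it can offer it without being dispatched and thereby deter others from withholding. Dividing agents of equal cost between these two roles is a knapsack problem. This has three consequences.

- Existence is NP-complete, and the least equilibrium price is NP-hard to approximate within any constant factor. Two cost levels suffice, with price caps equal to twice the cost as in the experiments of [15] (Theorem 6).
- For exact equilibria, the difficulty comes only from ties. Both problems can be solved in time that is exponential only in the largest number of agents sharing a cost (Theorem 9(i)).
- With a reserve $\beta$, the least equilibrium price can be matched, up to a tolerance, in time linear in $d/\beta$ (Theorem 9(ii)). Under the Strong Exponential Time Hypothesis (SETH), no smaller power of $d/\beta$ suffices. The lower bound allows a constant-factor loss in price, and any use of the reserve that respects the merit order and prices shortages at or above the largest cap (Theorem 12).

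These results do not conflict with the fixed-bid theorems of [15]. They limit what an extension of those theorems to equilibria can achieve.

Section 2 fixes the model and Section 3 describes its equilibrium prices. Section 4 constructs the hard markets. Section 5 contains the algorithms and the matching lower bound, and is followed by some concluding remarks.

## 2 The market and its regularization

### 2.1 Bids, clearing and equilibria

A *market* consists of a demand $d>0$ and $N$ agents. Agent $i$ has a unit cost $\varphi_i\ge 0$, a price cap $\bar p_i\ge\varphi_i$ and a capacity $\bar g_i>0$. It submits one bid
$$(p_i,g_i)\in[\varphi_i,\bar p_i]\times[0,\bar g_i].$$
We write $\bar g(J)=\sum_{j\in J}\bar g_j$ and $\bar P=\max_j\bar p_j$. In complexity statements all data are rational, and $L$ is the binary length of the input.

The ISO solves
$$\min\Big\{p^\top l:\ 0\le l\le g,\ \sum_j l_j=d\Big\},\tag{1}$$
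and the price $\pi$ is a multiplier of the demand constraint. A pair $(l,\pi)$ is primal-dual optimal exactly when $\sum_j l_j=d$ and the merit-order conditions
$$0\le l\le g,\qquad l_j=g_j\ \text{ if } p_j<\pi,\qquad l_j=0\ \text{ if } p_j>\pi\tag{2}$$
hold. We call such a pair a *clearing*. As in [15, Section 5.3], agent $i$ earns $(\pi-\varphi_i)l_i$, which is nonnegative by (2).

An *equilibrium* is a bid profile together with a clearing, such that no agent earns more with any bid of its own and any clearing of the resulting profile. This is the usual optimistic reading of an EPEC, with global optimality for every agent. The set of equilibrium prices is $\mathcal P(d)$, and the *least equilibrium price* is $\pi^*(d)=\inf\mathcal P(d)$.

The options of agent $i$ are summarized by its residual demand at price $s$,
$$R_i(s)=d-\sum_{j\ne i:\ p_j<s}g_j .$$
Whatever agent $i$ bids, a pair $(l',s)$ that satisfies (2) and $\sum_j l'_j\le d$ has
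$$l'_i\le\min\{\bar g_i,R_i(s)\}.\tag{3}$$

**Lemma 1 (Best responses)** *A bid profile with a clearing $(l,\pi)$ is an equilibrium if and only if*
$$(s-\varphi_i)\min\{\bar g_i,R_i(s)\}\le(\pi-\varphi_i)l_i\qquad\text{for all } i \text{ and all } s>\varphi_i.\tag{4}$$

*Proof.* Sufficiency follows from (3), since a price $s\le\varphi_i$ gives no positive profit.

For necessity, take $s>\varphi_i$ with $x=\min\{\bar g_i,R_i(s)\}>0$, and let agent $i$ bid $(\varphi_i,x)$. The offers still total at least $d$, because either $x=\bar g_i\ge g_i$ or $x=R_i(s)$. Those priced below $s$ total at most $d$. Let $\pi'$ be the least number, not below $s$, such that the offers priced at most $\pi'$ cover $d$. Then $\pi'$ is a clearing price at which agent $i$ sells $x$. The agent thus earns at least $(s-\varphi_i)x$. ■

### 2.2 The regularized ISO

For a penalty $h$ and a parameter $\beta\ge0$, the dual of (1) is replaced in [15] by
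$$\max\big\{\pi d-\lambda^\top g-\beta h(\lambda):\ \lambda\ge0,\ \pi-\lambda_j\le p_j\ \text{for all } j\big\}.\tag{5}$$
The choice favored there is $h=\|\cdot\|_\infty$, which corresponds to a reserve of size $\beta$. Eliminating $\lambda$ then leaves the objective
$$\pi d-\sum_j g_j[\pi-p_j]^+-\beta\,[\pi-\min_jp_j]^+ .$$
Suppose $\beta<d$. For $\pi\ge\min_jp_j$, this function differs by a constant from the unregularized dual function with demand $d-\beta$. For smaller $\pi$, both are strictly increasing. They therefore have the same maximizers.

We adopt the convention that the ISO uses the whole reserve and pays the agents for their own energy only. The *regularized market* is then the market with demand $d-\beta$. Other penalties are covered in Section 5.2.

## 3 A description of the equilibrium prices

Equilibria come in two kinds, according to whether or not a dispatched agent bids the price.

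For the first kind, choose an agent $m$ and a value $\pi\in\{\varphi_1,\dots,\varphi_N\}\cap[\varphi_m,\bar p_m]$. Let $m$ bid $(\pi,\bar g_m)$ and let every other agent bid $(\varphi_i,\bar g_i)$. If $\pi$ is a clearing price, serve $m$ first among the agents bidding $\pi$. The order of the remaining tied agents is irrelevant, as they earn zero. An equilibrium of this form is called *simple*. There are at most $N^2$ candidates, and (4) tests each of them in polynomial time.

In the second kind, the price is supported by offers that are not dispatched. A *standby set* at price $\pi$ is a set $O$ of agents with
$$\{k:\varphi_k\ge\pi\}\subseteq O\subseteq\{k:\bar p_k\ge\pi\}.\tag{6}$$
Given such a set, put $U_k=0$ for $k\in O$, and define
$$W(s)=\sum_{k\in O:\ \varphi_k<s}\bar g_k,\qquad U_i=\min\Big\{\bar g_i,\ \inf_{s>\pi}\frac{s-\varphi_i}{s-\pi}\,W(s)\Big\}\quad\text{for } i\notin O.\tag{7}$$
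To lift the price from $\pi$ to $s$, an agent must surrender the quantity $W(s)$ to the standby agents. Thus $U_i$ is the most that agent $i$ can sell without being tempted to do so.

We say that $(\pi,O)$ is *viable for $d$* if
$$\sum_j U_j\ge d\tag{8}$$
and, for every $i$ and every $s\in(\varphi_i,\pi]$,
$$(s-\varphi_i)\min\Big\{\bar g_i,\ d-\sum_{j\ne i:\ \varphi_j<s}U_j\Big\}\le(\pi-\varphi_i)U_i .\tag{9}$$
When (8) holds, the *marginal cost* of the pair is the least cost $b$ with $\sum_{\varphi_j\le b}U_j\ge d$. Some agent of cost $b$ has $U_j>0$, so $b<\pi$.

Condition (9) is automatic whenever $\sum_{\varphi_j<s}U_j\ge d$, because the minimum is then at most $U_i$. Only values $s\le b$ therefore matter. Since the sums are constant on the half-open intervals between consecutive costs, it suffices to check those $s$ that are costs. Likewise, the ratio in (7) decreases in $s$, so the infimum is found among the costs above $\pi$ and the limit $s\to\infty$. Hence viability can be tested in polynomial time.

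**Theorem 2 (Set of equilibrium prices)** *A number $\pi$ belongs to $\mathcal P(d)$ if and only if at least one of the following holds.*

*(i) It is the price of a simple equilibrium.*

*(ii) The pair $(\pi,O)$ is viable for $d$, for some standby set $O$.*

*Given a viable pair, an equilibrium with price $\pi$ can be constructed in polynomial time.*

*Proof.* Let $(\pi,O)$ be viable, with marginal cost $b$. Choose $l$ with $0\le l\le U$ and $\sum_j l_j=d$, such that $l_j=U_j$ if $\varphi_j<b$ and $l_j=0$ if $\varphi_j>b$. Let each $i\notin O$ bid $(\varphi_i,l_i)$ and each $k\in O$ bid $(\max\{\pi,\varphi_k\},\bar g_k)$. By (6), these bids are feasible and $(l,\pi)$ is a clearing. We verify (4).

Suppose $s>\pi$. For $k\in O$ we have $R_k(s)\le0$. For $i\notin O$ we have $R_i(s)=l_i-W(s)$, and $l_i\le U_i$ gives
$$(s-\varphi_i)\big(l_i-W(s)\big)\le(\pi-\varphi_i)l_i .$$
Suppose instead $\varphi_i<s\le\pi$, so that $R_i(s)=d-\sum_{j\ne i:\,\varphi_j<s}l_j$. If $s>b$, this equals $l_i$ and (4) holds. If $s\le b$, all the agents involved have $l_j=U_j$, and (4) coincides with (9). We have therefore built an equilibrium.

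Conversely, let $(p,g,l,\pi)$ be an equilibrium. Assume first that some agent $m$ has $p_m=\pi$ and $l_m>0$. For $i\ne m$ with $\varphi_i<\pi$ we have $R_i(\pi)\ge l_i+l_m$, so (4) at $s=\pi$ forces $l_i=\bar g_i$.

Now raise all quantities to capacity, and lower all prices except $p_m$ to cost. The pair $(l,\pi)$ is still a clearing and no residual demand increases, so (4) is preserved. It is also preserved if $m$ is served first, since no profit decreases. If $\pi$ were not a cost, the new profile would have $R_m(s)=l_m>0$ for $s$ slightly above $\pi$, contradicting (4). Thus (i) holds.

Assume now that every dispatched agent bids below $\pi$. Then $O=\{k: l_k=0,\ \bar p_k\ge\pi\}$ satisfies (6) and contains every agent bidding at least $\pi$. For $i\notin O$ and $s>\pi$ it follows that $R_i(s)\ge l_i-W(s)$. By (4),
$$(s-\pi)l_i\le(s-\varphi_i)W(s).$$
Hence $l\le U$, which proves (8). For $s\le\pi$, all offers priced below $s$ are fully dispatched, so
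$$R_i(s)\ge d-\sum_{j\ne i:\ \varphi_j<s}U_j .$$
Together with (4) and $l_i\le U_i$, this proves (9). ■

Sort the distinct costs and caps, and call a *cell* an interval $(a,a']$ between two consecutive values. Both bounding sets in (6) are constant on a cell. By (8), a viable pair has a nonempty standby set and at least one agent outside it. Its price therefore lies in some cell.

**Lemma 3 (Monotonicity)** *If $(\pi,O)$ is viable for $d$, then $(\pi',O)$ is viable for $d'$ whenever $0<d'\le d$ and $\pi'\ge\pi$ lies in the same cell as $\pi$.*

*Proof.* Passing from $\pi$ to $\pi'$ removes terms from the infimum in (7) and does not decrease the others. So no $U_i$ decreases, and (8) is preserved. For $s\le\pi$, the left side of (9) does not increase and the right side does not decrease. For $s>\pi$, condition (9) is automatic. ■

In particular, regularization never removes an equilibrium price of kind (ii). The next example shows that it need not add one either.

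**Example 4 (The three-agent benchmark)** In [15, Section 5.3.2] the costs are $(\tfrac12,1,\tfrac32)$, and both caps and capacities are $(1,2,3)$. All the demands used there, net of the reserve, lie in $(1,3]$. For every such demand,
$$\mathcal P(d)=[\tfrac32,3].$$
Indeed, for $\pi$ in this interval, $O=\{3\}$ gives $U=(1,2,0)$, and the pair is viable. For $\pi<\frac32$, condition (8) requires $2\notin O$. Then $\pi>1$, so $O=\{3\}$ and $W(\frac32)=0$, which gives $U=0$.

There is no simple equilibrium below $\frac32$ either. The price $\frac12$ does not clear the market. At price $1$, agent 2 earns nothing although $R_2(\frac32)=d-1>0$.

The argument also applies with $\bar p_2\in\{1.25,1.5\}$. The prices below $\frac32$ accepted in the experiments of [15] are thus not equilibrium prices in the global sense used here. □

## 4 Hard markets with two cost levels

An instance of Subset Sum consists of positive integers $a_1,\dots,a_n$ and $t$. It is *solvable* if $\sum_{j\in S}a_j=t$ for some set $S$. Deciding solvability is NP-complete [13], and we may assume $a_j\le t$ for all $j$.

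Fix an integer $M\ge3$ and set
$$A=\sum_j a_j,\qquad r=\frac{t}{M-2},\qquad H=t+r=(M-1)r,\qquad d=A+t+2r.\tag{10}$$
For $F\ge r$, the market $\mathcal M(F)$ has demand $d$ and the following agents.

| Agents | Cost | Price cap | Capacity |
|---|---|---|---|
| $n$ small agents | $1$ | $2$ | $a_1,\dots,a_n$ |
| two large agents | $1$ | $2$ | $H$ each |
| one peaker | $M$ | $2M$ | $F$ |

The small and large agents are the *base* agents, and their total capacity is $d+t$. For the price to stay low, enough of this capacity must stand by to restrain the large agents. Enough must also remain to serve the demand. The two requirements meet at exactly $t$.

**Proposition 5 (Equilibrium prices of $\mathcal M(F)$)** *The following hold.*

*(i) If the instance is solvable, $2$ is an equilibrium price, and it is the only one below $M$. Otherwise there is none below $M$.*

*(ii) If $F=r$, there is no equilibrium price $\pi\ge M$.*

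*(iii) If $F=d$, then $M$ is an equilibrium price.*

*Proof.* There is no simple equilibrium. At price $M$, all the base capacity would be dispatched, exceeding $d$. At price $1$, a large agent earns nothing although $R_i(M)=r>0$. By Theorem 2, it remains to examine viable pairs.

Suppose $\sum_{j\in S}a_j=t$. Take $\pi=2$, and let $O$ consist of $S$ and the peaker. Then $W(s)=t$ for $2<s\le M$, and $W(s)=t+F$ for $s>M$. The infimum in (7) equals
$$\min\Big\{\frac{M-1}{M-2}\,t,\ t+F\Big\}=H .$$
Hence $U_i=\bar g_i$ for all $i\notin O$, and these values sum to $d$. The marginal cost is $1$, so (9) is automatic and the pair is viable.

Conversely, let $(\pi,O)$ be viable with $\pi\le2$, and let $T$ be the base capacity in $O$. The peaker belongs to $O$, so (8) gives $T\le t$. As $H>t$, neither large agent is in $O$. Taking $s=M$ in (7), each of them has
$$U_i\le\frac{M-1}{M-\pi}\,T\le\frac{M-1}{M-2}\,T\le T+r .$$
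Now (8) yields $A+t+2r\le(A-T)+2(T+r)$, that is, $T\ge t$. Therefore $T=t$ and the instance is solvable. All the displayed inequalities must then be equalities, so $\pi=2$.

If $\pi>2$, no base agent can stand by, so in a viable pair $O$ consists of the peaker alone. For $\pi<M$ this gives $W(M)=0$ and $U=0$, which completes (i). For $F=r$, letting $s\to\infty$ in (7) gives $U_i\le r$. Then $\sum_jU_j\le A+2r<d$, which proves (ii). For $F=d$ and $\pi=M$, every base agent has $U_i=\bar g_i$ and the marginal cost is $1$, which proves (iii). ■

**Theorem 6 (Hardness of existence and of price selection)** *The following hold, even for markets with two cost levels and $\bar p_i=2\varphi_i$ for all $i$.*

*(i) Deciding whether an equilibrium exists is NP-complete.*

*(ii) For each integer $M\ge3$, it is NP-hard to distinguish markets with $\pi^*(d)=2$ from markets with $\pi^*(d)=M$.*

*The same holds for regularized markets with $\beta=\rho d$, for any fixed rational $\rho\in[0,1)$.*

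*Proof.* By Theorem 2 and Lemma 3, existence is certified by a simple equilibrium or by a viable pair whose price is the right endpoint of a cell. So the problem is in NP. Hardness follows from Proposition 5, with $F=r$ for (i) and $F=d$ for (ii). For the last assertion, divide the demand in (10) by $1-\rho$. ■

**Remark 7 (On the ingredients of the construction)** Nonexistence in $\mathcal M(r)$ relies on the multiplier being unbounded when all offers are exhausted, as in [15, Proposition 1(ii)]. Taking $n=0$, $t=1$ and $M=3$ gives a three-agent market with no equilibrium. A large peaker restores existence, but price selection remains hard.

The individual caps create the gap between $2$ and $M$. If all caps in $\mathcal M(d)$ are raised to $2M$, the analysis of prices $\pi\le2$ is unchanged. Deciding whether such an equilibrium price exists is thus NP-hard under a common cap as well. □

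## 5 The trade-off between reserve and running time

### 5.1 Computing low-price equilibria

We first show that the search for a standby set can be confined to agents of a single cost. Fix a cell, and let $E$ be the set of agents whose cap is at least its right endpoint. For a cost $b$ lying below the cell, put $E_b=\{k\in E:\varphi_k=b\}$. For $J\subseteq E_b$, the set
$$O(b,J)=\{k\in E:\varphi_k\ge b\}\setminus J$$
is a standby set throughout the cell.

**Lemma 8 (Exchanging agents of equal cost)** *Let $(\pi,O)$ be viable for $d$, with $\pi$ in the cell and marginal cost $b$. Define*
$$I=E_b\setminus O,\qquad u=\inf_{s>\pi}\frac{s-b}{s-\pi}W(s),\qquad v(J)=\sum_{j\in J}\min\{\bar g_j,u\}.$$
*If $0\le\beta<d$ and $J\subseteq E_b$ satisfies*
$$\bar g(J)\le\bar g(I)\qquad\text{and}\qquad v(J)\ge\min\{v(I),d\}-\beta,\tag{11}$$
*then $(\pi,O(b,J))$ is viable for $d-\beta$.*

*Proof.* No agent in $O$ has cost below $b$. For such an agent, (9) at $s=b$ would have a positive left side and a zero right side.

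Denote by $W'$ and $U'$ the quantities (7) for $O(b,J)$. By the preceding observation and the first inequality in (11), $W'(s)\ge W(s)$ for all $s>\pi$. Hence $U'_j\ge U_j$ for all $j\notin E_b$ with $\varphi_j\le b$. Over $E_b$, the values $U_j$ sum to $v(I)$ and the values $U'_j$ sum to at least $v(J)$. The second inequality in (11) then gives
$$\sum_{\varphi_j\le b}U'_j\ge d-\beta .$$
This proves (8) and makes (9) automatic for $s>b$. For $s\le b$, condition (9) involves only agents of cost below $b$. It is preserved because their values $U_j$ do not decrease and the demand does not increase. ■

The second algorithm below combines this lemma with the classical rounding technique for knapsack problems [12]. Because $u$ is unknown, it builds one list of sets that serves all values of $u$ at once.

**Theorem 9 (Algorithms)** *Let a tolerance $\eta>0$ be part of the input.*

*(i) Suppose that at most $\tau$ agents share any one cost. In time $2^\tau\,\mathrm{poly}(L)$ one can decide whether an equilibrium exists and, if so, compute one with price at most $\pi^*(d)+\eta$.*

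*(ii) Suppose that $\mathcal P(d)\ne\emptyset$, and let $\beta\in(0,d)$ be part of the input. In time $(d/\beta)\,\mathrm{poly}(L)$ one can compute an exact equilibrium, either of the original or of the regularized market, with price at most $\pi^*(d)+\eta$.*

*Proof.* Both algorithms test all simple candidates for the demand $d$. Then, for each cell and each cost $b$ below it, they go through a list of sets $J\subseteq E_b$. By Lemma 3, the prices in the cell at which $O(b,J)$ is viable form an interval that is either empty or contains the right endpoint. Bisection finds a viable price within $\eta$ of its infimum in polynomial time. The output is the cheapest equilibrium found, constructed as in Theorem 2.

For (i), list all subsets of $E_b$ and test viability for $d$. Lemma 8, with $J=I$ and $\beta=0$, shows that no viable price is missed.

For (ii), test viability for $d-\beta$, using the following list. Number the agents of $E_b$ as $1,\dots,e$ in order of nondecreasing capacity, and put
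$$\theta=\beta/N,\qquad w_j=\lfloor\bar g_j/\theta\rfloor,\qquad Z=\lceil d/\theta\rceil .$$
For integers $0\le m\le e$ and $0\le z\le Z$, consider the subsets of $\{1,\dots,m\}$ whose $w$-sum is at least $z$. If there are any, let $K(m,z)$ be one of least capacity. These sets are computed recursively, since $K(m,z)$ can be taken as the better of
$$K(m-1,z)\qquad\text{and}\qquad K\big(m-1,[z-w_m]^+\big)\cup\{m\}.$$
The list consists of all sets
$$K(m,z)\cup\{m+1,\dots,m+k\},\qquad 0\le k\le e-m .$$
It has $O(N^3d/\beta)$ members, which gives the stated running time.

It remains to find in the list a set satisfying (11), for any $I$ and $u$ as in Lemma 8. Let $m$ be the number of agents in $E_b$ with capacity at most $u$, and set
$$I_1=I\cap\{1,\dots,m\},\qquad k=|I\setminus I_1|,\qquad z=\min\Big\{Z,\sum_{j\in I_1}w_j\Big\}.$$
Let $J$ be the corresponding member of the list. We have $\bar g(K(m,z))\le\bar g(I_1)$, and $m+1,\dots,m+k$ are the $k$ smallest agents with capacity above $u$. Hence $\bar g(J)\le\bar g(I)$. Finally,
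$$v(J)=\bar g(K(m,z))+ku\ \ge\ \theta z+ku\ \ge\ \min\{d,\bar g(I_1)-\beta\}+ku\ \ge\ \min\{d,v(I)\}-\beta .$$
This proves (11). ■

### 5.2 A matching lower bound for other regularizations

One might hope to do better with another penalty, another choice of multiplier, or inexact equilibria. To cover these options together, we use a weak notion of solution.

A *$\beta$-outcome* of a bid profile is a pair $(l,\pi)$ satisfying (2) and $\sum_jl_j\le d$, such that
$$\sum_jl_j\ge d-\beta\qquad\text{or}\qquad\pi\ge\bar P .$$
The ISO may thus use any amount of reserve up to $\beta$, and may leave further demand unserved only at a price of at least $\bar P$.

A profile with a $\beta$-outcome is a *$(\beta,\delta)$-equilibrium* if every alternative bid of every agent admits *at least one* $\beta$-outcome in which that agent gains at most $\delta$. If a clearing rule always produces $\beta$-outcomes, all its $\delta$-approximate equilibria are of this type, whether optimistic or pessimistic.

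With shortages priced as above, this covers the rule that pays the highest accepted bid. It also covers (5) with any $\ell_q$-norm $h$ and parameter $\beta/h(\mathbf 1)$, when agents are paid for their own energy. Indeed, by [15, Proposition 10], the dispatch truncated at $g$ satisfies (2). The part removed is at most the parameter times the positive part of a subgradient of $h$, whose entries sum to at most $h(\mathbf 1)$.

**Lemma 10 (Guaranteed profit)** *Every $(\beta,\delta)$-equilibrium satisfies*
$$(s-\varphi_i)\min\{\bar g_i,R_i(s)-\beta\}\le(\pi-\varphi_i)l_i+\delta\qquad\text{for all } i \text{ and all } s\in(\varphi_i,\bar P].\tag{12}$$

*Proof.* We may assume the minimum is positive. Let agent $i$ bid $(\varphi_i,x)$, with $x>0$ smaller than that minimum. The offers priced below $s$ then total less than $d-\beta$. So every $\beta$-outcome has price at least $s$ and dispatches $x$ in full. Letting $x$ tend to the minimum gives (12). ■

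**Proposition 11 (Stability of the construction)** *Let $\beta=1/(5(n+M))$. If $\mathcal M(d)$ has a $(\beta,\beta)$-equilibrium with price $\pi\le M-1$, then the Subset Sum instance is solvable.*

*Proof.* Since $\pi<M$, the peaker is not dispatched and $d-\beta\le\sum_jl_j\le d$.

We first exclude $\pi>2$. In that case all base offers are fully dispatched, so a large agent has $R_i(M)\ge l_i$. By (12) at $s=M$,
$$l_i\le(M-\pi)l_i\le M\beta<\tfrac15 .$$
But the two large agents together supply at least $d-\beta-A>\frac12$, a contradiction. Hence $\pi\le2$.

Let $\omega=\sum_{j=1}^n(a_j-g_j)$ be the capacity that the small agents do not offer. A large agent has $R_i(M)\ge r+\omega$, so
$$(M-1)\min\{H,\ r+\omega-\beta\}\le(\pi-1)l_i+\beta .$$
The right side is at most $H+\beta<(M-1)H$, so the minimum equals its second term. Using $(M-1)r=H$, we obtain
$$(\pi-1)l_i\ge H+(M-1)\omega-M\beta .\tag{13}$$
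Since $\pi\le2$, $l_i\le H$ and $H\ge1$, inequality (13) implies
$$H-l_i\le M\beta,\qquad\omega\le2\beta,\qquad\pi\ge\tfrac32 .$$

The undispatched base capacity lies between $t$ and $t+\beta$. Writing $y_j=a_j-l_j$ for the small agents, we deduce
$$t-2M\beta\le\sum_{j=1}^ny_j\le t+\beta .\tag{14}$$
Let $S$ be the set of small agents bidding at least $\pi$. The other small agents have $l_j=g_j$, so their values $y_j$ total at most $\omega\le2\beta$. There are two cases.

Suppose $l_j\le3\beta$ for all $j\in S$. Then (14) gives
$$t-(2M+2)\beta\le\sum_{j\in S}a_j\le t+(3n+1)\beta .$$
Both error terms are smaller than $1$, so the sum equals $t$.

Suppose instead that $l_m>3\beta$ for some $m\in S$. Every other small agent $i$ has $R_i(\pi)\ge l_i+l_m$. By (12) at $s=\pi$,
$$\min\{y_i,\ l_m-\beta\}\le\frac{\beta}{\pi-1}\le2\beta ,$$
and hence $y_i\le2\beta$. Now (14) gives $a_m\ge y_m\ge t-2(M+n)\beta>t-1$. As $a_m\le t$, we conclude that $a_m=t$. ■

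We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay [1]: assuming SETH, for every $\varepsilon>0$ there is $\gamma>0$ such that Subset Sum cannot be solved in time $O(t^{1-\varepsilon}2^{\gamma n})$.

**Theorem 12 (Optimal dependence on the reserve)** *Fix a rational $C>1$ and consider the following task. The input is a market with positive costs and $\mathcal P(d)\neq\emptyset$, together with $\beta\in(0,d)$. The output must be at most $C\pi^*(d)$, and must be the price of some $(\beta,\delta)$-equilibrium, where $\delta=\beta\min_j\varphi_j$.*

*(i) The task can be solved in time $(d/\beta)\,\mathrm{poly}(L)$.*

*(ii) Unless $\mathrm P=\mathrm{NP}$, it cannot be solved in time $\mathrm{poly}(L)$.*

*(iii) Assuming SETH, it cannot be solved in time $(d/\beta)^{1-\varepsilon}\,\mathrm{poly}(L)$ for any $\varepsilon\in(0,1)$.*

*Proof.* For (i), apply Theorem 9(ii) with $\eta=(C-1)\min_j\varphi_j$. Since $\pi^*(d)\ge\min_j\varphi_j$, the price is at most $C\pi^*(d)$. The output is an equilibrium for a demand $d'\in\{d,d-\beta\}$, and we check that it is a $(\beta,0)$-equilibrium.

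If a deviation leaves total offers of at least $d'$, any clearing for $d'$ is a $\beta$-outcome without gain. Otherwise, dispatching all offers at price $\bar P$ is a $\beta$-outcome. It gives no gain, by (3) and (4) written for $d'$.

For (ii) and (iii), take $M=\lceil2C\rceil+1$ and run the supposed algorithm on $\mathcal M(d)$, with $\beta$ as in Proposition 11. This input is valid by Proposition 5(iii), and $\delta=\beta$. If the instance is solvable, the output is at most $2C\le M-1$. If not, it exceeds $M-1$ by Proposition 11. The algorithm therefore decides Subset Sum.

The length $L$ is polynomial in $n$ and $\log t$, which proves (ii). Moreover,
$$d/\beta\le5(n+M)(n+3)\,t .$$
An algorithm as in (iii) would thus solve Subset Sum in time $t^{1-\varepsilon}\mathrm{poly}(n,\log t)$. This is $O(t^{1-\varepsilon/2}2^{\gamma n})$ for every $\gamma>0$, contradicting [1]. ■

**Remark 13 (On degeneracy)** The low price in a solvable instance survives, approximately, when the multiplier is made unique. In the equilibrium of $\mathcal M(d)$ with price $2$, reduce the offer of one large agent by $\xi\in(0,t)$. Then $2$ is the only clearing price, and it is the highest accepted bid. Residual demands grow by at most $\xi$ and remain nonpositive above $M$. So no agent can gain more than $M\xi$.

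Breaking the ties does not help either, once a tolerance on profits is allowed. Replace the base costs in $\mathcal M(d)$ by distinct numbers in $[1,1+\beta/(2H)]$, with $\beta$ as in Proposition 11. For a solvable instance, the same equilibrium, with dispatched agents bidding their new costs, satisfies (4) up to $\beta/2$. Conversely, (4) up to $\beta/2$ implies the cases of (12) used in Proposition 11, with the original costs and $\delta=\beta$. The gap between $2$ and $M-1$ therefore remains NP-hard to decide for approximate equilibria with distinct costs. □

## Concluding Remarks

For fixed bids, an arbitrarily small reserve selects the least clearing price through one linear program. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time counterpart for equilibria, even on a single node. The obstruction is the division of tied agents between selling and standing by.

The reserve nevertheless has a precise computational value. With the $\ell_\infty$-regularization of [15], a reserve equal to a fixed percentage of the demand makes it possible to match the least equilibrium price, up to any tolerance, in polynomial time. Under SETH, no clearing rule in the class of Section 5.2 improves the exponent in this trade-off. The equilibrium is found by a search over standby sets. As Example 4 shows, regularization alone can leave all the expensive equilibrium prices in place.

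Our algorithms use both the single node and the single-block format of the bids. Whether a reserve gives a similar guarantee in networks, and whether the least price can be approximated under a common cap, are left open.
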